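# A short integrality proof for uncapacitated two-level multi-item discrete lot-sizing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Vyve, Wolsey and Yaman proved the integrality of a covering polyhedron for discrete lot-sizing with one upper-level item, any number of lower-level items and no capacities. We give a short self-contained proof. Splitting the cumulative set-ups of each lower-level item into two nondecreasing sequences shows that the polyhedron is the image of a system of difference constraints under an integer linear map. The same splitting proves their theorem on start-up costs. It also proves the extended formulation that they conjectured for backlogging, when first-period demand is positive and the upper-level stock is required to be nonnegative.

**Keywords:** lot-sizing, multi-level, integral polyhedron, extended formulation, difference constraints.

**MSC Classification:** 90C11, 90C57, 90B05

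## 1 Introduction

This paper concerns production planning in which one upper-level item is consumed in making several lower-level items, or in which one warehouse supplies several retailers. In the discrete version of the problem, only set-ups and initial stocks carry costs. Throughout, production is uncapacitated at both levels and set-up variables range over the nonnegative integers.

For a single level, Barany et al. [1] describe the convex hull of the uncapacitated model, and Pochet and Wolsey [6] show that non-speculative costs allow a simpler relaxation in the stock and set-up variables. Van Vyve, Wolsey and Yaman [7] carry this approach to two levels, with discrete lot-sizing sets as building blocks. Their central result [7, Theorem 3] is the integrality of a covering polyhedron $SC'$, whose matrix is not totally unimodular.

Their proof, the only one known to us, has three stages. One lower-level item is handled by a case analysis of optimal solutions, which relies on the single-level result of [6]. The items are then joined by an argument on unions of polyhedra, which needs a separate total unimodularity proof. Finally, a family of linking constraints is restored by examining faces. For start-ups [7, Theorem 7], the stages are repeated with a longer case analysis.

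We replace the three stages by one change of variables, which treats all items and all constraints together. The tools are known. Conforti et al. [4] develop extended formulations by difference constraints, or network dual systems, including the use of sign changes. Bertsimas et al. [3] prove integrality results, for lot-sizing among other problems, by dependent rounding, and Bärmann and Schneider [2] study a related geometric method. The sequence $W$ below is a form of Lindley's queueing recursion [5]. It already appears in [7, Observation 2 and Proposition 9]. That proposition is the closest precedent: it puts $W$ in a network dual system for a one-item relaxation that has no separate constraints on the lower-level stock. What we add is to retain the set-ups not counted by $W$ as a second nondecreasing sequence, and to give this sequence the opposite sign.

Section 2 recalls the model and the polyhedron. Section 3.1 contains the proof of the main theorem. Sections 3.2 and 3.3, which that proof does not need, apply the method to start-ups and backlogging. Section 4 gives some final remarks.

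## 2 The two-level discrete lot-sizing problem and its covering formulation

We follow the notation of [7]. There are $n$ periods, an upper-level item $0$ and a set $I$ of $m$ lower-level items, and $I0=I\cup\{0\}$. We write $[a,b]=\{a,\dots,b\}$ and $a^+=\max(a,0)$. For the letters $d$, $y$ and $z$ only, a double subscript denotes a sum, as in $y_{ut}=\sum_{j=u}^t y_j$. Empty sums are zero.

Item $i\in I$ has demands $d^i_j\ge0$, and $M\ge\sum_{i\in I}d^i_{1n}$ is a constant. Item $i\in I0$ has initial stock $s^i$ and set-up variables $y^i_j$. The set $X^{2DLS-(U,U)}$ consists of the points $(s,y)\in\mathbb R_+^{m+1}\times\mathbb Z_+^{(m+1)n}$ satisfying

$$s^0+\sum_{i\in V}s^i+My^0_{1t}+M\sum_{i\in V}y^i_{t+1,l(i)}\ge\sum_{i\in V}d^i_{1,l(i)}\qquad \emptyset\ne V\subseteq I,\ t\in[0,n],\ l(i)\in[t,n],\tag{1}$$

$$s^i+My^i_{1l}\ge d^i_{1l}\qquad i\in I,\ l\in[1,n].\tag{2}$$

The formulation of [7] has two further variables for each demand $d^i_l$. The variable $\delta^i_l$ indicates that the demand is covered by initial stock at the lower level, and $\zeta^i_l$ that it is covered by initial stock at either level. The polyhedron $SC'$ is the set of real vectors $(y,\zeta,\delta)$ such that

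$$\zeta^i_l\ge\delta^i_l\ge0\qquad i\in I,\ l\in[1,n],\tag{3}$$

$$\zeta^i_l+y^0_{1t}+y^i_{t+1,l}\ge1\qquad i\in I,\ l\in[1,n],\ t\in[0,l],\tag{4}$$

$$\delta^i_l+y^i_{1l}\ge1\qquad i\in I,\ l\in[1,n],\tag{5}$$

$$y^i_l\ge0\qquad i\in I0,\ l\in[1,n].\tag{6}$$

The stocks are recovered from

$$s^i=\sum_{l=1}^n d^i_l\delta^i_l\quad(i\in I),\qquad s^0=\sum_{i\in I}\sum_{l=1}^n d^i_l(\zeta^i_l-\delta^i_l).\tag{7}$$

A polyhedron is *integral* if it is the convex hull of its integer points. For a rational polyhedron in the nonnegative orthant, this is equivalent to having only integer extreme points.

## 3 Integrality of the covering polyhedra

### 3.1 The basic model *2DLS-(U,U)*

**Theorem 1** ([7, Theorem 3]) *For all $m$ and $n$, the polyhedron $SC'$ is integral.*

The proof uses two elementary facts, one on rounding and one on splitting a sequence. Call a linear system a *difference system* if, after the signs of some variables are changed, it consists of constraints $p\ge c$, $p\le c$ and $p-q\ge c$, where $p,q$ are variables and $c$ is an integer. The first fact is classical.

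**Proposition 2** *If $Q$ is defined by a difference system and $\pi$ is an affine map with integer coefficients, then $\pi(Q)$ is integral.*

**Proof:** We may assume that the signs have been changed. For $x\in Q$ and $\theta\in[0,1)$, obtain $x(\theta)$ by applying $p\mapsto\lfloor p+\theta\rfloor$ to every coordinate. This function is nondecreasing, fixes the integers and commutes with adding an integer, so $x(\theta)\in Q$. The vector $x(\theta)$ takes finitely many values, and $\int_0^1x(\theta)\,d\theta=x$. Hence $\pi(x)$ is a convex combination of the integer points $\pi(x(\theta))\in\pi(Q)$. □

Let $\mathcal C$ be the set of real sequences with $0=a_0\le a_1\le\dots\le a_n$. Inequalities between sequences are meant termwise.

**Proposition 3** *For $Y,F\in\mathcal C$, define*

$$U_l=\max_{t\in[0,l]}(F_t-Y_t),\qquad W_l=F_l-U_l=\min_{t\in[0,l]}(Y_t+F_l-F_t).\tag{8}$$

*Then $U,W\in\mathcal C$ and $W\le Y$.*

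**Proof:** Clearly $U\in\mathcal C$ and $W_0=0$, and the choice $t=l$ gives $W_l\le Y_l$. For $l\ge1$ we have $W_l=\min(Y_l,\ W_{l-1}+F_l-F_{l-1})$, and both terms are at least $W_{l-1}$. □

**Proof of Theorem 1:** Let $Q$ be the polyhedron in the variables $Y,W^i,U^i,A^i,B^i$ defined by

$$Y,W^i,U^i\in\mathcal C,\qquad W^i\le Y\qquad i\in I,\tag{9}$$

$$W^i_l\le A^i_l\le B^i_l,\qquad B^i_l\ge1,\qquad A^i_l+U^i_l\ge1\qquad i\in I,\ l\in[1,n].\tag{10}$$

Changing the signs of the variables $U^i_l$ shows that this is a difference system. Define an integer linear map $\pi$ by $\delta^i_l=A^i_l-W^i_l$, $\zeta^i_l=B^i_l-W^i_l$ and

$$y^0_{1l}=Y_l,\qquad y^i_{1l}=W^i_l+U^i_l,\tag{11}$$

so that $y$ is obtained by taking successive differences. By Proposition 2, it suffices to show that $\pi(Q)=SC'$.

Take a point of $Q$. Its image clearly satisfies (3) and (6). It satisfies (5) because $\delta^i_l+y^i_{1l}=A^i_l+U^i_l$. For $t\in[0,l]$,

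$$y^0_{1t}+y^i_{t+1,l}=W^i_l+(Y_t-W^i_t)+(U^i_l-U^i_t)\ge W^i_l,\tag{12}$$

so the left-hand side of (4) is at least $B^i_l\ge1$.

Conversely, take a point of $SC'$. For each $i\in I$, apply Proposition 3 to $Y_l=y^0_{1l}$ and $F_l=y^i_{1l}$. This gives $W^i$ and $U^i$ satisfying (9) and (11), with

$$W^i_l=\min_{t\in[0,l]}\,(y^0_{1t}+y^i_{t+1,l}).\tag{13}$$

Put $A^i_l=\delta^i_l+W^i_l$ and $B^i_l=\zeta^i_l+W^i_l$. The three conditions in (10) are then exactly (3), (4) and (5). □

For integer $y$, the number $W^i_l$ in (13) counts the set-ups of item $i$ up to period $l$ that can be paired with distinct upper-level set-ups in the same or an earlier period, and $U^i_l$ counts the others. Constraint (4) depends only on $W^i$, whereas (5) depends on $W^i+U^i$. Rounding $W^i$ and $-U^i$ with the same $\theta$ respects both. Since $\theta$ is common to all items, they all receive the same upper-level schedule.

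For completeness, we derive the consequence for the lot-sizing set. The assumption on demands only prevents the equations (7) from forcing a stock to zero.

**Proposition 4** *If $d^i_{1n}>0$ for all $i\in I$, then (3)–(7) is an extended formulation of $\mathrm{conv}(X^{2DLS-(U,U)})$.*

**Proof:** Fix an integer vector $y\ge0$. Let $\alpha$ be the first set-up period of item $0$, $\gamma_i$ the first set-up period of item $i$, and $\beta_i$ the first set-up period of item $i$ in $[\alpha,n]$. Each is taken to be $n+1$ if it does not exist. An inequality in (1), (2), (4) or (5) matters only when all its set-up variables vanish. Hence (1) and $s^0\ge0$ say that $s^0\ge\sum_{i\in I}(d^i_{1,\beta_i-1}-s^i)^+$. Thus $(s,y)$ is feasible if and only if, for some $\phi\in\mathbb R^m_+$,

$$s^0=\sum_{i\in I}\phi^i,\qquad s^i\ge d^i_{1,\gamma_i-1},\qquad s^i+\phi^i\ge d^i_{1,\beta_i-1}\qquad i\in I.\tag{14}$$

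Similarly, (4) and (5) reduce to

$$\delta^i_l\ge1\ \text{ for } l<\gamma_i,\qquad \zeta^i_l\ge1\ \text{ for } l<\beta_i.\tag{15}$$

Now (3), (7) and (15) imply (14) with $\phi^i=\sum_l d^i_l(\zeta^i_l-\delta^i_l)$. By Theorem 1, the projection of (3)–(7) is therefore contained in the convex hull.

For the other inclusion, allocate $x\ge0$ units to the demands of item $i$ in chronological order, giving any surplus to the first positive demand. Let $\lambda^i_l(x)$ be the amount allocated to period $l$ divided by $d^i_l$, or $1$ if $d^i_l=0$. Then $\lambda^i(x)$ is nonnegative and nondecreasing in $x$, $\sum_l d^i_l\lambda^i_l(x)=x$, and $\lambda^i_l(x)\ge1$ when $x\ge d^i_{1l}$. Given (14), the vectors

$$\delta^i=\lambda^i(s^i),\qquad\zeta^i=\lambda^i(s^i+\phi^i)\tag{16}$$

therefore satisfy (3), (7) and (15). □

### 3.2 The model with start-ups *2DLS-(U,U)-SC*

The set $X^{2DLS-(U,U)-SC}$ is obtained by adding integer variables $y^i_0$, real start-up variables $z^i_j$ and the constraints

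$$y^i_j-y^i_{j-1}\le z^i_j\le y^i_j,\qquad z^i_j\ge0,\qquad y^i_0\ge0\qquad i\in I0,\ j\in[1,n].\tag{17}$$

Write $N^i(k,l)=y^i_k+z^i_{k+1,l}$ for $k\le l$, and $N^i(k,l)=0$ for $k>l$. Let $SSC'$ be the polyhedron defined by (3), (6), (17) and

$$\zeta^i_l+N^0(1,t)+N^i(t+1,l)\ge1,\qquad\delta^i_l+N^i(1,l)\ge1\qquad i\in I,\ l\in[1,n],\ t\in[0,l].\tag{18}$$

This is the system (48)–(55) of [7].

**Theorem 5** ([7, Theorem 7]) *The polyhedron $SSC'$ is integral. If $d^i_{1n}>0$ for all $i\in I$, then together with (7) it gives an extended formulation of $\mathrm{conv}(X^{2DLS-(U,U)-SC})$.*

The proof, given in the Appendix, applies Proposition 3 to the cumulative switch-offs and then splits the start-ups to match.

### 3.3 The model with backlogging *2DLS-(U,U)-B*

Let $r^i_l$ be the backlog of item $i\in I$ at the end of period $l$. We define $X^{2DLS-(U,U)-B}$ as the set of $(s,r,y)\ge0$, with $y$ integer, for which there is $\phi\in\mathbb R^m_+$ such that $s^0=\sum_{i\in I}\phi^i$ and

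$$s^i+\phi^i+r^i_l+M(y^0_{1t}+y^i_{t+1,l})\ge d^i_{1l},\qquad s^i+r^i_l+My^i_{1l}\ge d^i_{1l}$$

for all $i\in I$, $l\in[1,n]$ and $t\in[0,l]$. For $m=1$, this amounts to adding the backlog to the left-hand sides of (1) and (2). Let $SB'$ be the polyhedron defined by (3), (6), $\sigma\ge0$ and

$$\zeta^i_j+\sigma^i_{jl}+y^0_{1t}+y^i_{t+1,l}\ge1\qquad i\in I,\ 1\le j\le l\le n,\ t\in[0,l],\tag{19}$$

$$\delta^i_j+\sigma^i_{jl}+y^i_{1l}\ge1\qquad i\in I,\ 1\le j\le l\le n.\tag{20}$$

**Theorem 6** *The polyhedron $SB'$ is integral. If $d^i_1>0$ for all $i\in I$, then together with (7) and $r^i_l=\sum_{j=1}^l d^i_j\sigma^i_{jl}$ it gives an extended formulation of $\mathrm{conv}(X^{2DLS-(U,U)-B})$.*

**Proof:** We omit the superscript $i\in I$. Consider (9) together with the following constraints, for each item and all $1\le j\le l\le n$:

$$H_j\le G_j,\qquad K_j\ge0,\qquad G_j+K_j\le1,\qquad A_{jl}\ge\max(W_l,G_j),\qquad B_{jl}\ge\max(U_l,K_j).$$

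Changing the signs of $U$, $K$ and $B$ shows that this is a difference system. We claim that $SB'$ is its image under the map given by (11) and

$$\zeta_j=1-H_j,\qquad\delta_j=1-G_j-K_j,\qquad\sigma_{jl}=(A_{jl}-W_l)+(B_{jl}-U_l).\tag{21}$$

Every image point satisfies (3), (6) and $\sigma\ge0$. By (12), the left-hand side of (19) is at least $1-H_j+A_{jl}\ge1$. That of (20) equals $1+(A_{jl}-G_j)+(B_{jl}-K_j)\ge1$.

Conversely, take a point of $SB'$ and define $Y,W,U$ as in the proof of Theorem 1. Put

$$H_j=1-\zeta_j,\qquad G_j=\min\Big(1-\delta_j,\ \min_{k\in[j,n]}(\sigma_{jk}+W_k)\Big),\qquad K_j=1-\delta_j-G_j.$$

Then $K_j\ge0$ and $G_j+K_j\le1$, while $H_j\le G_j$ follows from (3), (13) and (19). Suitable $A_{jl}$ and $B_{jl}$ exist provided that $\sigma_{jl}\ge(G_j-W_l)^++(K_j-U_l)^+$, that is, provided that $\sigma_{jl}$ is at least each of

$$0,\qquad G_j-W_l,\qquad G_j+K_j-W_l-U_l,\qquad K_j-U_l.$$

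The first two bounds are immediate, and the third is (20). The fourth is trivial if $K_j=0$. Otherwise $G_j=\sigma_{jk}+W_k$ for some $k\ge j$. With $u=\min(k,l)$, constraint (20) gives

$$G_j+\sigma_{jl}+U_l\ge\sigma_{ju}+W_u+U_u\ge1-\delta_j=G_j+K_j,$$

which is the fourth bound. This proves the claim, and $SB'$ is integral by Proposition 2.

For the second statement, multiply (19) and (20) by $d_j$ and sum over $j\in[1,l]$. This shows that integer points of $SB'$ project into $X^{2DLS-(U,U)-B}$, with $\phi=\sum_j d_j(\zeta_j-\delta_j)$. Conversely, given a point of that set, define $\delta$ and $\zeta$ by (16), and $\beta$ and $\gamma$ as in Proposition 4. Let $\sigma_{jl}$ equal $(1-\delta_j)^+$ if $l<\gamma$, $(1-\zeta_j)^+$ if $\gamma\le l<\beta$, and $0$ otherwise. Then (19) and (20) hold. Since $\sum_{j\le l}d_j(1-\lambda_j(x))^+=(d_{1l}-x)^+$, we have $\sum_{j\le l}d_j\sigma_{jl}\le r_l$. Increasing $\sigma_{1l}$ gives equality. □

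**Observation 1** The formulation conjectured in [7, Section 5] is that of Theorem 6 for $m=1$, without the constraints $\zeta\ge\delta$. As printed it allows $s^0<0$, so the bound $s^0\ge0$ must be understood. With this bound the two formulations have the same projection. Indeed, by (19) with $t=0$, one may replace $\delta$ by any vector between $\min(\delta,\zeta)$ and $\zeta$. When $s^0\ge0$, one such vector leaves $\sum_j d_j\delta_j$ unchanged. Hence, for the set defined above and $d^1_1>0$, the conjecture holds.

## 4 Conclusions

The covering polyhedra for uncapacitated two-level discrete lot-sizing, in the basic form, with start-ups, or with backlogging, are integer affine images of difference systems. This explains their integrality and shows why the number of lower-level items plays no role. The proofs are constructive: one lifts a fractional point by explicit formulas and varies one threshold to obtain its decomposition into integer points.

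We have not treated the capacitated models of [7]. It would be interesting to know whether a similar splitting gives a smaller exact formulation when the lower-level items have constant capacities.

## References

[1] I. Barany, T.J. Van Roy, and L.A. Wolsey. Uncapacitated lot-sizing: The convex hull of solutions. *Mathematical Programming Study*, 22:32–43, 1984.

[2] A. Bärmann and O. Schneider. Set characterizations and convex extensions for geometric convex-hull proofs. arXiv:2101.09267, 2021.

[3] D. Bertsimas, C. Teo, and R. Vohra. On dependent randomized rounding algorithms. *Operations Research Letters*, 24:105–114, 1999.

[4] M. Conforti, M. Di Summa, F. Eisenbrand, and L.A. Wolsey. Network formulations of mixed-integer programs. *Mathematics of Operations Research*, 34:194–209, 2009.

[5] D.V. Lindley. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society*, 48:277–289, 1952.

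[6] Y. Pochet and L.A. Wolsey. Polyhedra for lot-sizing with Wagner–Whitin costs. *Mathematical Programming*, 67:297–324, 1994.

[7] M. Van Vyve, L.A. Wolsey, and H. Yaman. Relaxations for two-level multi-item lot-sizing problem. CORE Discussion Paper 2012/31, 2012. Journal version: *Mathematical Programming*, 146:495–523, 2014. Our references are to the discussion paper.

## A Appendix: Proof of Theorem 5

**Reduction to a face.** The variables $y^i_0$ and $z^i_1$ occur only in the constraints $y^i_0\ge0$, $0\le z^i_1\le y^i_1$ and $y^i_0+z^i_1\ge y^i_1$. At an extreme point, the pair $(y^i_0,z^i_1)$ is therefore $(0,y^i_1)$ or $(y^i_1,0)$. The faces determined by these choices differ only by exchanges of coordinates. So it suffices to prove that the face $\Phi$ given by $y^i_0=0$ and $z^i_1=y^i_1$, for all $i\in I0$, is integral.

**Cumulative variables.** For each item in $I0$, the solutions of (6) and (17) with $y_0=0$ and $z_1=y_1$ are exactly those given by

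$$z_l=S_l-S_{l-1},\qquad y_l=S_l-F_{l-1}\quad(l\in[1,n]),\qquad\text{where } S,F\in\mathcal C,\ F\le S.\tag{22}$$

To see this, note that these formulas give $y_l-z_l=S_{l-1}-F_{l-1}$ and, for $l\ge2$, $z_l-y_l+y_{l-1}=F_{l-1}-F_{l-2}$. Given $(y,z)$, one takes $S_l=z_{1l}$, $F_{l-1}=S_l-y_l$ and $F_n=S_n$.

In these variables, $N(k,l)=S_l-F_{k-1}$ for $k\le l$. Write $Y=S^0$ and omit the superscript $i\in I$. Then (18) reads

$$\zeta_l+Y_l\ge1,\qquad\zeta_l+Y_t+S_l-F_t\ge1\ \ (0\le t<l),\qquad\delta_l+S_l\ge1.\tag{23}$$

**The difference system.** Consider $Y,F^0\in\mathcal C$ with $F^0\le Y$ and, for each lower-level item,

$$W,U,P,R\in\mathcal C,\qquad W\le Y,\qquad W\le P,\qquad U\le R,\tag{24}$$

$$H_l\le Y_l,\qquad H_l\le G_l\le P_l,\qquad0\le K_l\le R_l,\qquad G_l+K_l\le1\qquad l\in[1,n].\tag{25}$$

Changing the signs of $U$, $R$ and $K$ shows that this is a difference system. By Proposition 2, it suffices to show that $\Phi$ is its image under the map given by (22) and

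$$F=W+U,\qquad S=P+R,\qquad\zeta_l=1-H_l,\qquad\delta_l=1-G_l-K_l.$$

At an image point we have $S,F\in\mathcal C$ and $F\le S$. Constraint (3) and the first and last inequalities of (23) follow directly from (25). The middle inequality holds because

$$Y_t+S_l-F_t=P_l+(Y_t-W_t)+(R_l-U_t)\ge P_l\ge H_l.$$

Conversely, take a point of $\Phi$. Split $F=W+U$ by Proposition 3, and put

$$P_l=\min_{k\in[l,n]}(S_k-U_k),\qquad R_l=S_l-P_l\qquad l\in[0,n].$$

We have $P\ge W$, since $S_k-U_k\ge W_k\ge W_l$ for $k\ge l$. The choice $k=l$ gives $R\ge U$. As $P_0+R_0=0$, it follows that $P_0=R_0=0$. The sequence $P$ is clearly nondecreasing. So is $R$, because

$$R_{l-1}=\max\big(U_{l-1},\ R_l-(S_l-S_{l-1})\big)\le R_l.$$

Thus (24) holds. Now put

$$H_l=1-\zeta_l,\qquad G_l=\min(P_l,1-\delta_l),\qquad K_l=(1-\delta_l-P_l)^+,$$

so that $G_l+K_l=1-\delta_l$. All of (25) follows from (3) and (23) once we know that $H_l\le P_l$. By (8), $P_l=Y_t+S_k-F_t$ for some $k\ge l$ and $t\le k$. If $t<l$, then $P_l\ge Y_t+S_l-F_t\ge H_l$. If $t\ge l$, then $S_k\ge F_t$ gives $P_l\ge Y_t\ge Y_l\ge H_l$. Hence $\Phi$ is integral, and so is $SSC'$.

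**The extended formulation.** Constraints (17) imply $\max_{j\in[k,l]}y_j\le N(k,l)\le y_{kl}$ for $k\le l$. For integer $y$, the quantity $N(k,l)$ is therefore zero when $y_{kl}=0$, and at least one otherwise. So (18) again reduces to (15), and the proof of Proposition 4 applies with $SSC'$ in place of $SC'$. □
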